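# A Short Proof of the $t$-Value Bound for Differentially Private Ordinary Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression is often used to test whether a feature affects a label, and such tests rest on $t$-values. Sheffet (2017) proved that $t$-values remain usable when the data is released privately through a Gaussian Johnson–Lindenstrauss Transform (JLT): with high probability, their density is bounded pointwise, above and below, in terms of Student's density. We give a short, self-contained proof of this theorem. A $t$-value is a ratio of two entries in the triangular factor of a QR decomposition, and projecting the data multiplies that factor by an independent triangular matrix. One product of $2\times2$ matrices therefore gives the exact distribution, and one application of Markov's inequality finishes the proof.

## 1. Introduction

Multiplying a dataset by a Gaussian matrix approximately preserves least-squares solutions (Sarlós, 2006). When the data is well spread, it is also differentially private (Blocki et al., 2012). For statistical inference, however, an accurate estimate is not enough. Ordinary Least Squares (OLS) builds its confidence intervals and hypothesis tests on the *distribution* of the $t$-value. After a projection, this distribution depends on both the noise in the labels and the random matrix.

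The main theorem of Sheffet (2017, Theorem 3.1) accounts for both. Suppose $n$ observations with $p$ features are projected to $r$ rows. Then, with high probability, the $t$-value follows Student's distribution with $r-p$ degrees of freedom, up to a distortion of $\exp(\frac{r-p}{n-p})$ in scale and density. In this work we give a simpler proof of that theorem.

**The Algorithm.** Sheffet's Algorithm 1 receives a matrix $A$, a bound $B$ on its row norms, privacy parameters $\epsilon,\delta$, and a number of rows $r$. It sets $w^2=\frac{8B^2}{\epsilon}\big(\sqrt{2r\ln(8/\delta)}+2\ln(8/\delta)\big)$, draws $Z\sim Lap(4B^2/\epsilon)$, and tests whether
$$\sigma_{\min}(A)^2>\Theta,\qquad\text{where }\ \Theta=w^2+Z+\tfrac{4B^2\ln(1/\delta)}{\epsilon}.$$
If so, it returns `matrix unaltered` and $RA$, where $R$ has $r$ rows and i.i.d. standard Gaussian entries. Otherwise it regularizes $A$ before projecting. The theorem concerns the first output only.

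**Our Contribution and Organization.** The original proof, the only one we know of, derives the distributions of the projected estimator and the projected residual, and then studies their ratio. We compute the ratio directly, as an algebraic identity in five independent scalars. The table shows what this replaces.

| Original proof | This proof |
|---|---|
| Matrix-Gaussian law of $R$ given $RX$; an intermediate noise model; a covariance computation for independence | One product of $2\times2$ triangular matrices |
| A comparison of Gaussians, integrated against a $\chi^2$ density over intervals | Monotonicity of Student's density |
| A $\chi^2$ tail bound; an inverse-Wishart bound imported from another paper; a union bound | One application of Markov's inequality |

Section 2 lists the elementary facts we use, and Section 3 contains the theorem and its complete proof. We also gain a little: a factor $\exp(\frac{r-p}{n-p})$ drops from the upper bound, and the original proof's requirement $n-p=\Omega(\ln(1/\nu))$ is not needed.

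Appendix A, which the proof does not use, treats two further readings of the theorem. It shows that the bounds hold with no failure event exactly when $r<n$. It also shows that, for well-spread $X$ and large $n$, they survive conditioning on the outcome of the algorithm's test.

**Discussion.** The theorem, the choice of what to condition on, and the good event are Sheffet's. The law of the triangular factor of a Gaussian matrix is due to Bartlett (1933), and we rederive the three entries we need. Our Equation (3) is a regression analogue of the classical representation of a sample correlation coefficient by one Gaussian and two $\chi$ variables (see Elfving, 1947; Ruben, 1966). The tail estimate uses Chernoff's method.

The closest later works concern sketching. Ahfock et al. (2021) give exact $t$-intervals for the *full-data estimator*, with the labels held fixed. Browne and Andrews (2023) let the labels be random. Using Wishart theory, they write the projected estimator as a Gaussian scale mixture involving $\chi^2_{r-p+1}$ and $\chi^2_{n-p}$, the same two distributions that appear below. For the $t$-value centered at the true coefficient, they give Student's law as a large-$n$ approximation, without density bounds. Related exact pivots for synthetic regression data were found by Klein and Sinha (2015).

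## 2. Preliminaries and OLS Background

**Notation.** Vectors are bold, and $[X;\mathbf y]$ is the matrix $X$ with the column $\mathbf y$ appended. Throughout,
$$k=r-p,\qquad m=n-p,\qquad a=k/m.$$

By Gram–Schmidt, a matrix $H$ of full column rank has a unique *QR decomposition* $H=QU$, where $Q$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Above the diagonal, column $i$ of $U$ lists the inner products of column $i$ of $H$ with the earlier columns of $Q$. The entry $U_{i,i}$ is the distance from column $i$ of $H$ to their span.

We call the bottom-right $2\times2$ block of $U$ the *corner* of $H$, and denote it $C(H)$.

**The Gaussian Distribution.** A standard Gaussian vector has i.i.d. $\mathcal N(0,1)$ coordinates in every orthonormal basis. Completing an orthonormal set to a basis gives the following.

**Fact 2.1.** *Let $\mathbf g\sim\mathcal N(\mathbf 0,I_N)$, and fix $i<N$ orthonormal vectors. The $i$ inner products of $\mathbf g$ with these vectors, and the component $\mathbf g^\perp$ orthogonal to all of them, are mutually independent. Each inner product is $\mathcal N(0,1)$, and $\|\mathbf g^\perp\|^2\sim\chi^2_{N-i}$.*

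**Additional Distributions.** If $Y\sim\chi^2_d$, then $\mathbb E[e^{\lambda Y}]=(1-2\lambda)^{-d/2}$ for $\lambda<\frac12$. The $T_k$-distribution is the law of $z/\sqrt{Y/k}$ for independent $z\sim\mathcal N(0,1)$ and $Y\sim\chi^2_k$. Its density is
$$f(x)=\mathsf{PDF}_{T_k}(x)\propto(1+x^2/k)^{-(k+1)/2},$$
which decreases in $|x|$.

**Background on OLS.** We use the homoscedastic model. Here $X$ is a fixed $n\times p$ matrix of rank $p<n$, and $\mathbf y=X\boldsymbol\beta+\mathbf e$ with $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2I_n)$ and $\sigma>0$. The OLS estimator is $\hat{\boldsymbol\beta}=(X^{\mathsf T}X)^{-1}X^{\mathsf T}\mathbf y$. Its residual $\boldsymbol\zeta=\mathbf y-X\hat{\boldsymbol\beta}$ is the component of $\mathbf e$ orthogonal to the columns of $X$.

## 3. OLS over Projected Data

Let $R$ be an $r\times n$ matrix of i.i.d. standard Gaussians, independent of $\mathbf e$, with $r>p$. The unaltered projection of $A=[X;\mathbf y]$ is $[M;R\mathbf y]$, where $M=RX$. As in Sheffet's proof, we analyze this output under the model of Section 2. (Appendix A.2 also conditions on the test.)

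Running OLS on the output gives
$$\tilde{\boldsymbol\beta}=(M^{\mathsf T}M)^{-1}M^{\mathsf T}R\mathbf y,\qquad \tilde\sigma^2=\frac{\|R\mathbf y-M\tilde{\boldsymbol\beta}\|^2}{r-p},\qquad \tilde t(\beta_j)=\frac{\tilde\beta_j-\beta_j}{\tilde\sigma\sqrt{(M^{\mathsf T}M)^{-1}_{j,j}}}.$$

We now state the main theorem, making explicit the conditioning used in its original proof.

**Theorem 3.1.** *Fix a coordinate $j$, a number $\nu\in(0,\frac12)$, and $r\ge p+10\ln(1/\nu)$. Let $\mathcal D$ be the distribution of $\tilde t(\beta_j)$ given $(M,\boldsymbol\zeta)$, and let $a=\frac{r-p}{n-p}$. With probability at least $1-\nu$, $\mathcal D$ is the $T_{r-p}$-distribution scaled by a factor in $[1,e^a]$, and*
$$e^{-a}\,\mathsf{PDF}_{T_{r-p}}(x)\ \le\ \mathsf{PDF}_{\mathcal D}(x)\ \le\ \mathsf{PDF}_{T_{r-p}}(e^{-a}x)\qquad\text{for all }x\in\mathbb R.\tag{1}$$

Sheffet's upper bound is $e^a\,\mathsf{PDF}_{T_{r-p}}(e^{-a}x)$, which (1) implies. By averaging, (1) also holds if we condition only on the good event. Confidence intervals follow at once from the bound on the scale.

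**Corollary 3.2.** *In the setting of Theorem 3.1, let $(-c_\alpha,c_\alpha)$ have mass $1-\alpha$ under $T_{r-p}$. With probability at least $1-\alpha-\nu$,*
$$|\tilde\beta_j-\beta_j|\le e^a c_\alpha\,\tilde\sigma\sqrt{(M^{\mathsf T}M)^{-1}_{j,j}}.$$

### 3.1. Proof of Theorem 3.1

Reorder the features so that $j=p$. Since $n,r>p$, every matrix we decompose below has full column rank almost surely. The first claim is linear algebra.

**Claim 3.3.** *If $C(R[X;\mathbf e])=\begin{pmatrix}c_{11}&c_{12}\\0&c_{22}\end{pmatrix}$, then $\tilde t(\beta_p)=\sqrt k\,c_{12}/c_{22}$.*

*Proof.* Write the QR decomposition as
$$[M;R\mathbf e]=[Q_1;\mathbf q]\begin{pmatrix}L&\mathbf b\\0&c_{22}\end{pmatrix}.$$
Then $R\mathbf y=M(\boldsymbol\beta+L^{-1}\mathbf b)+c_{22}\mathbf q$, and $\mathbf q$ is orthogonal to the columns of $M$. Hence $\tilde{\boldsymbol\beta}-\boldsymbol\beta=L^{-1}\mathbf b$ and $\tilde\sigma=c_{22}/\sqrt k$. The last row of $L^{-1}$ is $(0,\dots,0,1/c_{11})$, so
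$$\tilde\beta_p-\beta_p=c_{12}/c_{11},\qquad (M^{\mathsf T}M)^{-1}_{p,p}=(L^{-1}L^{-\mathsf T})_{p,p}=1/c_{11}^2.$$
Substituting into $\tilde t(\beta_p)$ cancels $c_{11}$. ∎

Next we compute the corner, which gives the exact distribution.

**Claim 3.4.** *Given $(M,\boldsymbol\zeta)$, the value $\tilde t(\beta_p)$ is distributed as $s\cdot T_k$, where $s=\sqrt{1+u^2/v^2}$. Here $u^2\sim\chi^2_{k+1}$ and $v^2\sim\chi^2_m$ are independent, and are functions of $M$ and $\boldsymbol\zeta$ respectively.*

*Proof.* Take the QR decomposition $[X;\mathbf e]=QU$ and set $G=RQ$. For every value of $\mathbf e$ the columns of $Q$ are orthonormal. So $G$ is an $r\times(p+1)$ standard Gaussian matrix, independent of $\mathbf e$. The first $p$ columns of $Q$ and of $U$ depend only on $X$, so $M$ and the first $p$ columns of $G$ determine each other.

If $G=Q'U'$ is the QR decomposition of $G$, then $Q'(U'U)$ is that of $R[X;\mathbf e]$. Both $U'$ and $U$ are upper triangular, so their corners multiply. Naming the entries,
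$$C(R[X;\mathbf e])=C(G)\,C([X;\mathbf e])=\begin{pmatrix}u&z_1\\0&h\end{pmatrix}\begin{pmatrix}U_{p,p}&\sigma z_2\\0&\sigma v\end{pmatrix}.\tag{2}$$
Claim 3.3 now gives
$$\tilde t(\beta_p)=\sqrt k\;\frac{uz_2+vz_1}{hv}=\frac{z_1+(u/v)\,z_2}{h/\sqrt k}.\tag{3}$$

We read off the distributions from Fact 2.1, applied to three vectors.

- *The vector $\mathbf e/\sigma$.* Here $z_2\sim\mathcal N(0,1)$ is independent of $\boldsymbol\zeta$, and $v^2=\|\boldsymbol\zeta\|^2/\sigma^2\sim\chi^2_m$.
- *Column $p$ of $G$, given the earlier columns.* Here $u^2\sim\chi^2_{r-(p-1)}=\chi^2_{k+1}$, and $u$ is a function of $M$.
- *Column $p+1$ of $G$, given the earlier columns.* Here $z_1\sim\mathcal N(0,1)$ and $h^2\sim\chi^2_k$ are independent of each other and of $M$.

Since $G$ and $\mathbf e$ are independent, $M,\boldsymbol\zeta,z_1,z_2,h$ are mutually independent. Given $(M,\boldsymbol\zeta)$, the last numerator in (3) is therefore $\mathcal N(0,s^2)$ and independent of $h$. ∎

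It remains to bound the scale.

**Claim 3.5.** $\Pr[s>e^a]\le\sqrt2\,(2/e)^{k/2}$.

*Proof.* The event is $u^2-(e^{2a}-1)v^2>0$. By Markov's inequality, its probability is at most
$$\mathbb E\Big[e^{(u^2-(e^{2a}-1)v^2)/4}\Big]=2^{(k+1)/2}\Big(\frac{1+e^{2a}}2\Big)^{-m/2}\le2^{(k+1)/2}e^{-k/2},$$
since $\frac{1+e^{2a}}2\ge e^a$ and $am=k$. ∎

We have $\frac12\ln(e/2)>0.15$ and $k\ge10\ln(1/\nu)$, so this probability is at most $\sqrt2\,\nu^{3/2}<\nu$. Outside that event, $1\le s\le e^a$. By Claim 3.4, $\mathsf{PDF}_{\mathcal D}(x)=f(x/s)/s$, and since $f$ decreases in $|x|$,
$$e^{-a}f(x)\le\frac{f(x/s)}s\le f(e^{-a}x).$$
This proves Theorem 3.1. ∎

## A. Further Discussion of the Main Theorem

Theorem 3.1 conditions on $(M,\boldsymbol\zeta)$, as the original proof does. One might instead condition on nothing, or on the outcome of the algorithm's test. Equation (3) handles both.

### A.1. Removing the Failure Event

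**Theorem A.1.** *If $p<r<n$, the unconditional distribution of $\tilde t(\beta_j)$ satisfies (1). If $r\ge n$, it violates the upper bound in (1), even after that bound is multiplied by any constant.*

*Proof.* By Claim 3.4, the unconditional density is $\mathbb E[f(x/s)/s]$, where $s^{-2}=v^2/(u^2+v^2)\sim\mathrm{Beta}(\frac m2,\frac{k+1}2)$. The moment of order $\lambda$ of $\mathrm{Beta}(b,c)$ is $\frac{\Gamma(b+\lambda)\Gamma(b+c)}{\Gamma(b)\Gamma(b+c+\lambda)}$ for $\lambda>-b$, and is infinite otherwise.

*Lower bound.* Since $s\ge1$, the density is at least $f(x)\,\mathbb E[1/s]$. Raising the degrees of freedom of $u^2$ from $k+1$ to $2k$ can only decrease $\mathbb E[1/s]$. Hence
$$\mathbb E[1/s]\ge\prod_{i=0}^{k-1}\frac{m+2i}{m+2i+1}\ge(1+1/m)^{-k}\ge e^{-a}.$$

*Upper bound.* Put $\theta=(1+e^{-2a}x^2/k)^{-1}\in(0,1]$. By convexity of $y\mapsto y^{-(k+1)/2}$,
$$\frac{f(x/s)/s}{f(e^{-a}x)}=\frac1s\Big(\theta+(1-\theta)\frac{e^{2a}}{s^2}\Big)^{-\frac{k+1}2}\le\frac\theta s+(1-\theta)\,e^{-a(k+1)}s^k.\tag{4}$$
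So for $k<m$ it suffices to show that $\mathbb E[s^k]\le e^{a(k+1)}$. The moment formula gives
$$\mathbb E[s^k]=\frac{\Gamma(\frac{m-k}2)\,\Gamma(\frac{m+k+1}2)}{\Gamma(\frac m2)\,\Gamma(\frac{m+1}2)}=\prod_{\substack{1\le i\le k\\ i\equiv k\ (\mathrm{mod}\ 2)}}\frac{m+i-1}{m-i}.$$
The second equality follows by induction in steps of two, because the Gamma ratio equals $1$ at $k=0$ and at $k=-1$. For each factor,
$$m\ln\frac{m+i-1}{m-i}=\sum_{l\ge1}\frac{i^l-(1-i)^l}{l\,m^{l-1}}.$$
All terms are nonnegative, so $m\ln\mathbb E[s^k]$ is nonincreasing in $m$. At $m=k+1$, Legendre's duplication formula gives $\mathbb E[s^k]=2^k$. Therefore $\ln\mathbb E[s^k]\le\frac{k(k+1)}m\ln2\le a(k+1)$ for all $m>k$.

*Failure for $r\ge n$.* If $k\ge m$, then $\mathbb E[s^k]=\infty$. As $x\to\infty$, the left side of (4) tends to $e^{-a(k+1)}s^k$. By Fatou's lemma, its expectation tends to infinity. ∎

### A.2. Conditioning on the Algorithm's Test

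The test depends on $\mathbf y$, so conditioning on its outcome changes the distribution of $\mathbf e$. Sheffet's restatement of the theorem (2017, Appendix B.1) assumes that $\sigma_{\min}(X)$ is a large multiple of $w$ and that $n$ is sufficiently large. Under these assumptions, (1) survives the conditioning. Here $B$ serves only as a parameter of the threshold $\Theta$.

**Theorem A.2.** *Fix $p,\boldsymbol\beta,\sigma,B,\epsilon,\delta$, and fix $j,\nu,r$ as in Theorem 3.1. Let $\mathcal P$ be the event that the algorithm returns* `matrix unaltered`*. For all sufficiently large $n$ and every $X$ with $\sigma_{\min}(X)\ge2w$, there is an event $\mathcal G\subseteq\mathcal P$ with $\Pr[\mathcal G\mid\mathcal P]\ge1-\nu$ such that the distribution of $\tilde t(\beta_j)$ given $\mathcal G$ satisfies (1).*

*Proof.* Draw $R$ whatever the outcome of the test, so that $R,\mathbf e,Z$ are independent. By Fact 2.1, $\|X(\hat{\boldsymbol\beta}-\boldsymbol\beta)\|^2/\sigma^2=\xi+z_2^2$, where $\xi\sim\chi^2_{p-1}$ is independent of the five variables in (3). Set
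$$\rho^2=\xi+z_1^2+z_2^2+h^2\sim\chi^2_{r+1}.$$

View $z_1,z_2$ as two coordinates of a standard Gaussian vector in $\mathbb R^{k+2}$, and $h$ as the norm of the remaining coordinates. Given $(u,v)$, Equation (3) depends only on the direction of this vector, which is independent of its length. So $\tilde t(\beta_j)$ is still distributed as $s\cdot T_k$ given $(u,v,\rho,Z)$. We will define $\mathcal G$ through these four variables.

Let $\lambda=\sigma_{\min}(X)$, and suppose $\|X\mathbf c+\gamma\mathbf y\|=1$. The decomposition
$$X\mathbf c+\gamma\mathbf y=X(\mathbf c+\gamma\hat{\boldsymbol\beta})+\gamma\boldsymbol\zeta$$
is orthogonal, so $\|\mathbf c+\gamma\hat{\boldsymbol\beta}\|\le1/\lambda$ and $|\gamma|\le1/(\sigma v)$. Also $\|\hat{\boldsymbol\beta}\|\le\|\boldsymbol\beta\|+\sigma\rho/(2w)$. Hence
$$\|\mathbf c\|+|\gamma|\le\frac1\lambda+\eta,\qquad\text{where }\ \eta=\frac{1+\|\boldsymbol\beta\|+\sigma\rho/(2w)}{\sigma v}.$$
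It follows that $(1/\lambda+\eta)^{-1}\le\sigma_{\min}(A)\le\lambda$, and so
$$\mathcal P_-:=\{\Theta<(1/\lambda+\eta)^{-2}\}\ \subseteq\ \mathcal P\ \subseteq\ \mathcal P_+:=\{\Theta<\lambda^2\}.$$

The distribution of $\eta$ does not depend on $X$, and $\eta\to0$ in probability as $n\to\infty$. The function $\psi(y)=\Pr[\Theta<y^{-2}]$ is continuous on $(0,\infty)$ with finite limits at both ends, so it is bounded and uniformly continuous. Thus, uniformly in $X$,
$$\Pr[\mathcal P_+\setminus\mathcal P_-]=\mathbb E\big[\psi(1/\lambda)-\psi(1/\lambda+\eta)\big]=o(1).$$
Moreover, $\Pr[\mathcal P_+]\ge\Pr[Z\le0]=\frac12$, because $w^2+4B^2\ln(1/\delta)/\epsilon<4w^2\le\lambda^2$.

Take $\mathcal G=\{s\le e^a\}\cap\mathcal P_-$. This event is determined by $(u,v,\rho,Z)$. Given $\mathcal G$, the density of $\tilde t(\beta_j)$ is therefore an average of densities $f(x/s)/s$ with $1\le s\le e^a$, so it satisfies (1). Finally, $s$ is independent of $\mathcal P_+$, which gives
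$$\Pr[\mathcal G\mid\mathcal P]\ge\frac{\Pr[\mathcal G]}{\Pr[\mathcal P_+]}\ge\Pr[s\le e^a]-2\Pr[\mathcal P_+\setminus\mathcal P_-]\ge1-\sqrt2\,\nu^{3/2}-o(1).$$
Since $\sqrt2\,\nu^{3/2}<\nu$, this is at least $1-\nu$ for large $n$. ∎
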